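\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lines}{\mathcal{L}}
\DeclareMathOperator{\dis}{dis}

\title{Two-Level Temporal Hierarchical Clustering:\\
A Sharp Threshold for Single-Exponential Time under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized temporal hierarchical clustering asks for dendrograms that fit a
sequence of unlabeled metric spaces with error $\chi$, joined by correspondences
of distortion $\rho$. For two spaces with $n$ points in total, and assuming the
Exponential Time Hypothesis (ETH), we determine how much these bounds must be
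relaxed before exhaustive search can be avoided. Suppose that a
$(\chi,\rho)$-clustering exists and that a $(\chi',\rho')$-clustering is wanted,
where $\chi'\ge\chi$ and $\rho'\ge\rho$. If $\chi'\ge\chi+\rho/2$ or
$2\chi'+\rho'\ge4\chi+\rho$, one can be found in time $O^*(4^n)$. In every other
case the problem takes time $2^{O(n\log n)}$ and ETH excludes time
$2^{o(n\log n)}$, even for Euclidean metrics of unbounded dimension. For two
spaces, the best factor attainable in single-exponential time is therefore $2$
when only the error is relaxed, and the golden ratio when both bounds are
relaxed together. For any number of spaces with at most $m$ points each, we give
an exact $n^{O(m)}$-time algorithm and show that ETH excludes time
$f(m)n^{o(m)}$.
\end{abstract}

\section{Introduction}

A dendrogram describes the clusters of a data set at all scales. When the data
are observed repeatedly, each observation should get a dendrogram that is
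faithful to it and resembles the next one. Dey, Rossi and
Sidiropoulos~\cite{DRS} made this precise for unlabeled data. In the
\emph{generalized version} of their problem there is no ambient space to suggest
which points correspond, so the dendrograms and the correspondences must be
chosen together.

Fitting one dendrogram optimally in the $\ell^\infty$ norm takes polynomial
time~\cite{FKW,CF}. With two observations, hardness is known at two extremes.
When no distortion is allowed, it is NP-hard to approximate the fitting error
within a factor below $2$~\cite{DRS}. That reduction is from $3$-coloring, and it
excludes time $2^{o(n)}$ under ETH~\cite{IPZ}. When no fitting error is allowed,
the problem is to compute the Gromov--Hausdorff distance between ultrametrics.
This is NP-hard to approximate within a factor below $3$~\cite{Sch} (see
also~\cite{AFNSW}), and M\'emoli, Smith and Wan~\cite{MSW} solve it exactly by a
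recursive decomposition. We know of no earlier superexponential lower bound for
the generalized version.

We show that the problem is harder than either extreme. For two observations,
both extremes can be solved in single-exponential time. As soon as both
tolerances are positive, exhaustive search is optimal under ETH, up to the
constant in the exponent. We also find exactly how much approximation is needed
to return to single-exponential time.

\subsection*{Problem formulation}

A \emph{pseudo-ultrametric} is a pseudometric $\mu$ with
$\mu(x,z)\le\max\{\mu(x,y),\mu(y,z)\}$. It records the merge heights of a
dendrogram, and its closed balls of any given radius form a partition. A
\emph{correspondence} between $X$ and $Y$ is a set $\C\subseteq X\times Y$ that
projects onto both factors. Its \emph{distortion} is
\[
 \dis(\mu_1,\mu_2;\C)=\max_{(x,y),(x',y')\in\C}|\mu_1(x,x')-\mu_2(y,y')|.
\]
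We often regard a distance on $X$ or on $Y$ as a distance on $\C$, through the
projection.

\begin{definition}[\cite{DRS}]
The input is a sequence of finite metric spaces $(P_i,d_i)$, $i\in[t]$, called
\emph{levels}. A \emph{$(\chi,\rho)$-clustering} consists of pseudo-ultrametrics
$\mu_i$ on $P_i$ with $\|\mu_i-d_i\|_\infty\le\chi$, and correspondences $\C_i$
between $P_i$ and $P_{i+1}$ with $\dis(\mu_i,\mu_{i+1};\C_i)\le\rho$.
\end{definition}

We write $n=\sum_i|P_i|$ and $m=\max_i|P_i|$. Levels are given by rational
distance matrices. Running times omit factors polynomial in the bit length of
the numbers, and $O^*$ also omits factors polynomial in $n$.

\paragraph{Results.}
Our main theorem classifies all relaxations of the two-level problem.

\begin{theorem}\label{thm:main}
Let $0\le\chi\le\chi'$ and $0\le\rho\le\rho'$ be rational.
\begin{enumerate}
\item[(a)] Suppose that $\chi'\ge\chi+\rho/2$ or $2\chi'+\rho'\ge4\chi+\rho$.
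Given two levels that admit a $(\chi,\rho)$-clustering, a
$(\chi',\rho')$-clustering can be found in time $O^*(4^n)$. The four parameters
may be part of the input.
\item[(b)] Suppose that both inequalities fail, and fix the four parameters and
$t\ge2$. Unless ETH fails, no $2^{o(n\log n)}$-time algorithm distinguishes
$t$-level inputs that admit a $(\chi,\rho)$-clustering from those that admit no
$(\chi',\rho')$-clustering. This holds even if every level is isometric to a
subset of a Euclidean space (of unbounded dimension).
\end{enumerate}
\end{theorem}

Taking $\chi'=\chi$ and $\rho'=\rho$ shows that, under ETH, the exact two-level
problem has a single-exponential algorithm if and only if $\chi\rho=0$. Call an
algorithm an \emph{$(\alpha,\beta)$-approximation} if, given $\chi$, $\rho$ and
an input that admits a $(\chi,\rho)$-clustering, it returns an
$(\alpha\chi,\beta\rho)$-clustering. Let $\varphi=(1+\sqrt5)/2$.

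\begin{corollary}
For two levels there are a $(2,1)$-approximation and a
$(\varphi,\varphi)$-approximation running in time $O^*(4^n)$. Under ETH, time
$2^{o(n\log n)}$ allows no $(\alpha,1)$-approximation with constant
$1\le\alpha<2$, no $(\alpha,\alpha)$-approximation with constant
$1\le\alpha<\varphi$, and no $(1,\beta)$-approximation with constant $\beta\ge1$.
\end{corollary}
\begin{proof}
The case $\chi=0$ is solved exactly, so let $x=\rho/(2\chi)$. For factors
$(\alpha,\beta)$, part (a) applies when $\alpha\ge1+x$ or
$\alpha+\beta x\ge2+x$, and part (b) applies otherwise. For $\beta=1$ the
threshold for $\alpha$ is $\min\{1+x,2\}$. For $\beta=\alpha$ it is
$\min\{1+x,1+1/(1+x)\}$, whose supremum over rational $x$ is $\varphi$. For
$\alpha=1$ and $x>0$ the threshold for $\beta$ is $1+1/x$, which is unbounded.
\end{proof}

The next theorem supplies the upper bound $2^{O(n\log n)}$ that matches part (b).
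It also treats long sequences of small levels.

\begin{theorem}\label{thm:exact}
For any number of levels, a $(\chi,\rho)$-clustering can be found, if one exists,
in time $n^{O(m)}$. Under ETH, existence cannot be decided in time
$f(m)n^{o(m)}$ for any computable $f$, even if $\rho=0$ and all levels are
ultrametric. Here $t$ and $\chi$ are part of the input.
\end{theorem}

\paragraph{Techniques.}
Cygan et al.~\cite{Cyg} excluded time $2^{o(n\log n)}$ for subgraph isomorphism
and related embedding problems. In those problems a map is tested against two
arbitrary graphs, whereas our correspondence is tested only against two trees.
Our reduction stores a permutation in the lower parts of the two dendrograms.
One level then checks it along the rows of a table, and the other checks it along
the columns. From~\cite{Cyg} we borrow the packing of logarithmically many colors
into one value, and the guessing of how often each value is used. We also use a
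weak form of harmonious coloring, a notion applied to ETH lower bounds
in~\cite{ALSZ}.

The algorithms use dynamic programming over subsets in the manner of
Lawler~\cite{Law}, with a recursion close to that of~\cite{MSW}. They also use
the shifted subdominant ultrametric of Chepoi and Fichet~\cite{CF}. The main
difficulty comes from correspondences that are not bijections, and it is resolved
by an exchange argument (Lemma~\ref{lem:exchange}).

\paragraph{Overview.}
Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b).
Sections~\ref{sec:one} and~\ref{sec:two} prove part (a), one for each inequality.
Section~\ref{sec:exact} proves Theorem~\ref{thm:exact}.

\section{Lower Bound}\label{sec:lower}

We first prove a lower bound for a combinatorial problem, and then express that
problem with two metric spaces.

\paragraph{Filling a table.}
An instance of \textsc{Table Filling} consists of:
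\begin{itemize}
\item a set $Q$ of $q$ \emph{cells} and a set $T$ of $q$ \emph{tokens};
\item a \emph{class} $\kappa(z)\in[q]$ for every $z\in Q\cup T$;
\item two partitions $\Lines_1$ (the rows) and $\Lines_2$ (the columns) of $Q$,
whose members are called \emph{lines};
\item two graphs $H_1,H_2$ on $Q\cup T$, neither with an edge inside $Q$.
\end{itemize}
A row and a column may share several cells. A \emph{filling} is a
class-preserving bijection $\pi:Q\to T$ such that $\ell\cup\pi(\ell)$ is
independent in $H_i$ for each $i\in\{1,2\}$ and each $\ell\in\Lines_i$.

\begin{lemma}\label{lem:table}
Under ETH, the existence of a filling cannot be decided in time $2^{o(q\log q)}$.
\end{lemma}
\begin{proof}
Under ETH, $3$-colorability of $N$-vertex graphs of maximum degree four cannot be
decided in time $2^{o(N)}$~\cite[Lemma~1]{Cyg}. Let $G$ be such a graph, with $N$
large and no isolated vertex. An \emph{incidence} is a pair $(v,e)$ with $v$ an
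end of the edge $e$. There are between $N$ and $4N$ incidences. The graph is
$3$-colorable exactly when the incidences can be $3$-colored subject to two
rules: (1) incidences with the same vertex get the same color, and (2) the two
incidences of an edge get different colors.

\emph{Cells.} Let $r=\lfloor(\log_3N)/8\rfloor$ and $p=\lceil\sqrt{N/r}\rceil$.
Split the vertices as evenly as possible into $p$ groups, and do the same with
the edges. For each vertex group and each edge group, cut the incidences between
them into nonempty lists of length at most $r$, with at most one list shorter
than $r$. Each list is a cell. Its vertex group determines its row, and its edge
group determines its column. Then $N/r\le q\le4N/r+p^2$, so $q\log q=\Theta(N)$.
Every line has at most $\Delta=O(\sqrt{Nr})$ cells.

Two distinct cells are \emph{$1$-coupled} if they contain incidences with the
same vertex, and \emph{$2$-coupled} if they contain incidences with the same
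edge. Cells that are $i$-coupled share a line of $\Lines_i$, and each cell is
$i$-coupled to at most $3r$ others.

\emph{Classes.} We assign classes to the cells so that:
\begin{enumerate}
\item[(K1)] distinct cells on a common line have different classes;
\item[(K2)] if $a,b$ are $i$-coupled, $a',b'$ share a line of $\Lines_i$,
$\kappa(a')=\kappa(a)$ and $\kappa(b')=\kappa(b)$, then $a'=a$ and $b'=b$.
\end{enumerate}
Given (K1), a violation of (K2) involves four distinct cells, since two pairs
that meet lie on a single line. Process the cells one at a time. Maintain both
properties among the processed cells, and use each class at most
$w=\lceil N^{1/4}\rceil$ times. For the next cell $z$, at most $q/w$ classes are
full and at most $2\Delta$ are excluded by (K1). In a new violation of (K2) we
may assume by symmetry that $z=a$ or $z=a'$. Fix $i$. If $z=a$, there are at most
$3r$ choices of $b$, then $w$ of $b'$, then $\Delta$ of $a'$. If $z=a'$, there
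are at most $\Delta$ choices of $b'$, then $w$ of $b$, then $3r$ of $a$. Each
choice excludes one class. Hence
\[
 K\le q/w+2\Delta+12rw\Delta+1=O(N^{3/4}\log^{3/2}N)
\]
classes suffice. In particular $K\le q$.

\emph{Tokens.} A word $u\in[3]^r$ placed in a cell colors its incidences in
order, with surplus letters ignored. A \emph{type} is a pair
$(k,u)\in[K]\times[3]^r$. We build one instance for every multiset $T$ of $q$
types, where a token of type $(k,u)$ has class $k$. Since $3^r\le N^{1/8}$, there
are at most $(q+1)^{K3^r}=2^{o(N)}$ instances. The graph $H_i$ has the following
edges.
\begin{itemize}
\item A cell $a$ is adjacent to a token of type $(\kappa(a),u)$ if placing $u$ in
$a$ breaks rule $(i)$ within $a$.
\item Tokens of types $(k,u)$ and $(k',u')$ are adjacent if there are $i$-coupled
cells $a,b$ of classes $k,k'$ such that placing $u$ in $a$ and $u'$ in $b$ breaks
rule $(i)$ between $a$ and $b$.
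\end{itemize}

Let $\pi$ be a class-preserving bijection, place the word of $\pi(a)$ in each
cell $a$, and let $\ell\in\Lines_i$. By (K1), an edge of $H_i$ between $\ell$ and
$\pi(\ell)$ must join some cell $a$ to $\pi(a)$. Such an edge is present exactly
when rule $(i)$ is broken within $a$. By (K2), for distinct $a',b'\in\ell$ the
tokens $\pi(a'),\pi(b')$ are adjacent exactly when rule $(i)$ is broken between
$a'$ and $b'$. So $\pi$ is a filling if and only if its words obey both rules.
Every placement of words arises from some $T$ and $\pi$. Thus $G$ is
$3$-colorable if and only if one of the $2^{o(N)}$ instances has a filling. As
$q\log q=\Theta(N)$, the lemma follows.
\end{proof}

\paragraph{From tables to metrics.}
Put $W=\rho+4\chi$ and $\eta=\max\{\rho,2\chi\}$. The hypothesis of
Theorem~\ref{thm:main}(b) says precisely that
\begin{equation}\label{eq:hard}
 2\chi'+\max\{\rho',2\chi\}<W.
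\end{equation}
Each level is made of $3q$ \emph{items}. Both levels have an item for every cell
and every token. In addition, level~1 has a \emph{connector} $z^*$ for every
token $z$, and level~2 has a connector $z^*$ for every cell $z$. For distinct
items of level $i$, define
\[
 D_i(z,z')=\begin{cases}
 0&\text{if one is the connector of the other},\\
 \eta&\text{if they are cells on a common line of }\Lines_i,\\
 \rho+4\chi&\text{if they are adjacent in }H_i,\\
 \rho+2\chi&\text{otherwise}.
 \end{cases}
\]
Give every item a \emph{tag} $g\in[3q]$. The cells and tokens get distinct tags
in $[2q]$, the same in both levels, and the connector $z^*$ gets the tag
$2q+\kappa(z)$. Let $L=54q^2W$. An item with tag $g$ consists of two points at
distance $L-gW$. Points in distinct items $z,z'$ of level $i$ are at distance
$L+D_i(z,z')$. This defines $d_1$ and $d_2$, each on $6q$ points.

\begin{lemma}\label{lem:euclid}
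Both levels are Euclidean metric spaces.
\end{lemma}
\begin{proof}
By Schoenberg's criterion~\cite{Scho}, it suffices that
$\sum_{x,y}c_xc_yd_i(x,y)^2\le0$ whenever $\sum_xc_x=0$. For $x\ne y$ we have
$|d_i(x,y)-L|\le3qW$, so $d_i(x,y)>0$ and $|d_i(x,y)^2-L^2|\le9qWL$. The sum is
therefore at most $(-L^2+6q\cdot9qWL)\sum_xc_x^2=0$.
\end{proof}

\begin{lemma}\label{lem:yes}
If there is a filling, then the two levels admit a $(\chi,\rho)$-clustering.
\end{lemma}
\begin{proof}
Let $\pi$ be a filling. Identify each cell and each token with its copy in the
other level, and identify $\pi(a)^*$ with $a^*$ for each cell $a$. This preserves
tags. Extend it to a bijection of points, which will be the correspondence. The
items now form \emph{triples} $\{a,\pi(a),a^*\}$. For distinct items of level
$i$, define $u_i$ by the first applicable row below. The last column lists the
possible values of $D_i$, using that $\pi$ is a filling.
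\[
\begin{array}{l|c|c}
\text{pair of items}&u_i&D_i\\\hline
\text{an item and its connector in level }i&0&0\\
\text{in the same triple}&\rho&\rho+2\chi\\
\text{in triples whose cells share a line of }\Lines_i&\eta&\eta\text{ or }\rho+2\chi\\
\text{any other pair}&\rho+2\chi&\rho+2\chi\text{ or }\rho+4\chi
\end{array}
\]
Let $\mu_i=d_i$ within items and $\mu_i=L+\chi+u_i$ between items. The rows
describe successively coarser partitions at nondecreasing heights, so $\mu_i$ is
an ultrametric. Every row has $D_i-2\chi\le u_i\le D_i$, so the fitting error is
at most $\chi$. Within an item, $\mu_1=\mu_2$. Within a triple,
$u_1,u_2\in[0,\rho]$. Between triples, $u_1,u_2\in[2\chi,\rho+2\chi]$. Hence the
distortion is at most $\rho$.
\end{proof}

\begin{lemma}\label{lem:no}
If the two levels admit a $(\chi',\rho')$-clustering, then there is a filling.
\end{lemma}
\begin{proof}
Let $(\mu_1,\mu_2,\C)$ be the clustering. On $\C$ we have
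$|d_1-d_2|\le2\chi'+\rho'<W$. All nonzero distances are at least $W$, so $\C$ is
a bijection. The value $L-gW$ differs by at least $W$ from every other value of
$d_1$ or $d_2$, so $\C$ maps items to items and preserves tags. It therefore
fixes the cell and token items, and it matches $a^*$ with $\pi(a)^*$ for some
class-preserving bijection $\pi:Q\to T$.

Represent each item by one of its points, consistently under $\C$. For every cell
$a$,
\[
 \mu_1(\pi(a),\pi(a)^*)\le L+\chi'\qquad\text{and}\qquad\mu_2(a,a^*)\le L+\chi'.
\]
Each bound carries over to the other level with a loss of $\rho'$. Thus
$\mu_i(a,\pi(a))\le L+\chi'+\rho'$ for both values of $i$. Cells on a line
$\ell\in\Lines_i$ are at $\mu_i$-distance at most $L+\chi'+\eta$. Since
$\rho\le\rho'$, the set $\ell\cup\pi(\ell)$ has $\mu_i$-diameter at most
$L+\chi'+\max\{\rho',2\chi\}$. By~\eqref{eq:hard}, its $d_i$-diameter is less
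than $L+W$. The ends of an edge of $H_i$ are at distance $L+W$, so this set is
independent in $H_i$.
\end{proof}

For $t>2$, repeat the second level. A clustering of the first two levels extends
by identity correspondences, and a clustering of all levels restricts to the
first two. Since $n=6tq$, Lemmas~\ref{lem:table}--\ref{lem:no} prove
Theorem~\ref{thm:main}(b).

\section{Using a Common Dendrogram}\label{sec:one}

The hard instances force two dendrograms whose clusters cross. We now show that
an additional error of $\rho/2$ lets one dendrogram serve both levels.

In this section and the next, the levels are $(X,d_1)$ and $(Y,d_2)$, and
$Z=X\sqcup Y$. The \emph{sides} of a set $E\subseteq Z$ are $E^1=E\cap X$ and
$E^2=E\cap Y$. The set is \emph{two-sided} if both are nonempty. A partition $\E$
into two-sided sets defines the correspondence
$\C_\E=\bigcup_{E\in\E}E^1\times E^2$.

\begin{lemma}\label{lem:cut}
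Let $\mu_1,\mu_2$ be pseudo-ultrametrics with $\dis(\mu_1,\mu_2;\C)\le\rho$, and
let $\theta\ge\rho$. There are a partition of $Z$ into two-sided parts and an
ultrametric $\nu$ on the parts such that:
\begin{enumerate}
\item each pair of $\C$ lies in one part, and $\mu_i\le\theta$ within parts;
\item between distinct parts, $\nu>\theta$ and $\mu_i\le\nu\le\mu_i+\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\C$, the pseudo-ultrametric $\omega=\max\{\mu_1,\mu_2\}$ satisfies
$\mu_i\le\omega\le\mu_i+\rho$. Two pairs that share a point are thus at
$\omega$-distance at most $\rho$. So distinct closed $\theta$-balls of $\omega$
involve disjoint sets of points. Take these sets as the parts, and let $\nu$ be
the $\omega$-distance between the balls.
\end{proof}

Suppose we are given a family $\F$ of two-sided sets, and a closed interval
$I(z,z')$ for any two distinct points of the same level. An \emph{assembly} of
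$S\subseteq Z$ is a partition of $S$ into members of $\F$, with a
pseudo-ultrametric $\nu$ on the parts, such that $\nu(E,F)\in I(z,z')$ whenever
$E\ne F$, $z\in E^i$ and $z'\in F^i$.

\begin{lemma}\label{lem:dp}
Given a polynomial-time membership test for $\F$, an assembly of $S$ can be
found, if one exists, in time $O^*(3^{|S|})$.
\end{lemma}
\begin{proof}
For nonempty $R\subseteq S$, let $h(R)$ be the least diameter of $\nu$ in an
assembly of $R$, or $\infty$ if there is none. If $R\in\F$ then $h(R)=0$.
Otherwise, consider each split $R=A\sqcup B$ into nonempty sets. Let $b$ be the
maximum of $h(A)$, $h(B)$ and the left endpoints of the intervals of pairs
separated by the split. Allow the split if $b$ lies in all these intervals. We
claim that $h(R)$ is the least $b$ of an allowed split.

An allowed split gives an assembly, by joining optimal assemblies of $A$ and $B$
at height $b$. Conversely, take an assembly of $R$ with diameter $D$. It has at
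least two parts, and they can be divided into two nonempty groups with all cross
distances equal to $D$: take an open ball of radius $D$ and its complement, or
any division if $D=0$. This split is allowed and has $b\le D$. There are at most
$3^{|S|}$ pairs $(A,B)$ in total.
\end{proof}

\begin{theorem}\label{thm:one}
If two levels admit a $(\chi,\rho)$-clustering, then a
$(\chi+\rho/2,\rho/2)$-clustering can be found in time $O^*(3^n)$.
\end{theorem}
\begin{proof}
Let $\F$ consist of the two-sided sets whose sides have diameter at most
$\chi+\rho$ in the input metrics. Use the intervals
$[\max\{\rho,d_i-\chi\},\,d_i+\chi+\rho]$. Lemma~\ref{lem:cut} with $\theta=\rho$
shows that $Z$ has an assembly, and Lemma~\ref{lem:dp} finds one, say $(\E,\nu)$.
Set $\mu_i'=\rho/2$ for distinct points in one part, and $\mu_i'=\nu-\rho/2$
between parts. Since $\nu\ge\rho$ between parts, these are pseudo-ultrametrics.
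The choices of $\F$ and of the intervals bound the fitting error by
$\chi+\rho/2$. On $\C_\E$ the two distances agree between parts and differ by at
most $\rho/2$ within a part.
\end{proof}

\section{Trading Error for Distortion}\label{sec:two}

This section proves the following theorem.

\begin{theorem}\label{thm:two}
If two levels admit a $(\chi,\rho)$-clustering and $0\le\lambda\le\chi$, then a
$(\chi+\lambda,\rho+2\chi-2\lambda)$-clustering can be found in time $O^*(4^n)$.
\end{theorem}

When $2\chi'+\rho'\ge4\chi+\rho$, the choice $\lambda=\min\{\chi'-\chi,\chi\}$
gives a $(\chi',\rho')$-clustering. So Theorems~\ref{thm:one} and~\ref{thm:two}
together prove Theorem~\ref{thm:main}(a).

\paragraph{Certificates.}
Fix a $(\chi,\rho)$-clustering $(\mu_1,\mu_2,\C)$ for the analysis, and put
\[
 \eps=\rho+2\chi,\qquad\gamma=\eps-2\lambda,\qquad\text{so that }\rho\le\gamma\le\eps.
\]
Let $s_i$ be the subdominant ultrametric of $d_i$: the value $s_i(x,x')$ is the
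minimum, over paths from $x$ to $x'$, of the longest step. Let $\tau_i=s_i+\chi$
for distinct points and $\tau_i(x,x)=0$. Then $\tau_i$ is an ultrametric, and
\begin{equation}\label{eq:tau}
 d_i-\chi\le\mu_i\le\tau_i\le d_i+\chi\le\mu_i+2\chi.
\end{equation}
The second inequality follows by applying $\mu_i\le d_i+\chi$ along an optimal
path.

By~\eqref{eq:tau}, $\dis(\tau_1,\tau_2;\C)\le\eps$. The plan is to find a
correspondence with this property and then move $\tau_1$ and $\tau_2$ toward each
other by $\lambda$. The distance from a point to itself cannot move, however. So
points with a common partner need a further restriction.

An \emph{atom} is a closed $\gamma$-ball of $\tau_1$ or $\tau_2$, and a
\emph{region} is a closed $\eps$-ball. A \emph{block} is a nonempty union of
atoms within one region whose diameter in the input metric is at most
$\gamma+\chi$. A \emph{blocking} of $S\subseteq Z$ is a partition of $S$ into
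blocks.

\begin{definition}
A \emph{certificate} for a two-sided set $S$ consists of a blocking $\Pi$ of $S$
and a partition $\E$ of $S$ into two-sided sets, called \emph{links}, such that
each side of each link lies in a block of $\Pi$, and
$\dis(\tau_1,\tau_2;\C_\E)\le\eps$.
\end{definition}

There can be $2^{\Theta(n\log n)}$ blockings, so we cannot try them all. Call a
two-sided set $S$ \emph{shallow} if each side $S^i$ has $\tau_i$-diameter at most
$\eps+\gamma$. We will see that for a shallow set it is enough to try one
blocking.

\paragraph{Algorithm.}
All assemblies below use the intervals $[\tau_i,\tau_i+\eps]$.
\begin{description}
\item[Step 1: Choose blockings.] For every shallow set $S$ that has a blocking,
find a blocking $\Pi_S$ with the fewest blocks.
\item[Step 2: Certify shallow sets.] For each such $S$, seek an assembly of $S$
from the two-sided sets each of whose sides lies in a block of $\Pi_S$. Call $S$
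\emph{good} if there is one.
\item[Step 3: Combine.] Find an assembly of $Z$ from good sets. Take the union of
the blockings, and the union of the partitions, found for its parts.
\item[Step 4: Adjust heights.] Convert the resulting certificate into a
clustering by Lemma~\ref{lem:adjust}.
\end{description}

\paragraph{Analysis.}
We begin with the last step.

\begin{lemma}\label{lem:adjust}
A certificate for $Z$ yields a $(\chi+\lambda,\gamma)$-clustering in polynomial
time.
\end{lemma}
\begin{proof}
Let the certificate be $(\Pi,\E)$. Define $\sigma_i=\min\{\tau_i,\gamma\}$ within
blocks of $\Pi$, and $\sigma_i=\max\{\tau_i,\eps\}$ between blocks. If $h<\gamma$
or $h\ge\eps$, the relation $\sigma_i\le h$ coincides with $\tau_i\le h$. If
$\gamma\le h<\eps$, its classes are the blocks. It is an equivalence relation for
all $h\ge0$, so $\sigma_i$ is a pseudo-ultrametric. Write $j=3-i$. On $\C_\E$,
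\begin{equation}\label{eq:sigma}
 d_i-\chi\le\sigma_i\le\tau_i+2\lambda,\qquad\sigma_j\le\tau_i+\eps.
\end{equation}
The first inequality follows from~\eqref{eq:tau} and the diameter bound on
blocks. The second holds because $\tau_i>\gamma=\eps-2\lambda$ between blocks.
The third holds because $\sigma_j\le\max\{\tau_j,\eps\}$.

Now define pseudo-ultrametrics on $\C_\E$ by
\[
 \mu_i'=\max\{0,\ \sigma_i-\lambda,\ \sigma_j-\lambda-\gamma\}.
\]
Two pairs with the same $i$th point belong to the same link. They have
$\sigma_i=0$ and $\sigma_j\le\gamma$, and hence $\mu_i'=0$. Therefore $\mu_i'$ is
a well-defined pseudo-ultrametric on level $i$. By~\eqref{eq:sigma}
and~\eqref{eq:tau},
\[
 d_i-\chi-\lambda\le\mu_i'\le\tau_i+\lambda\le d_i+\chi+\lambda.
\]
Comparing the terms of the two maxima gives $|\mu_1'-\mu_2'|\le\gamma$.
\end{proof}

The next lemma is the reason why one blocking suffices.

\begin{lemma}\label{lem:exchange}
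If a shallow set $S$ has a certificate, then it has one whose blocking is $\Pi_S$.
\end{lemma}
\begin{proof}
Start with any certificate. We replace its blocks by those of $\Pi_S$, one region
at a time. Let $R$ be a nonempty intersection of $S$ with a region, say
$R\subseteq X$. Blocks do not cross regions, so $\Pi_S$ restricts to a smallest
blocking of $R$. Let $E_1,\dots,E_k$ be the links whose first sides lie in $R$.
These sides partition $R$ and refine its current blocking. Hence $\Pi_S$ has at
most $k$ blocks in $R$.

We will replace the sides $E_j^1$ by nonempty sets $A_j$ that partition $R$ and
refine $\Pi_S$. A point outside the region has the same $\tau_1$-distance to all
points of $R$, so comparisons with other links are unaffected. Within $R$ we have
$\tau_1\le\eps$, and within each $E_j^2$ we have $\tau_2\le\eps$. So the
distortion stays at most $\eps$ provided that, for $j\ne l$,
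\begin{equation}\label{eq:sep}
 \tau_1(x,x')\ \ge\ \delta_{jl}:=\max_{y\in E_j^2,\,y'\in E_l^2}\tau_2(y,y')-\eps
 \qquad\text{for all }x\in A_j,\ x'\in A_l.
\end{equation}
The old sides satisfy~\eqref{eq:sep}. Since $S$ is shallow,
$\delta_{jl}\le\gamma$. Thus the inequality also holds for any two points in
different atoms.

If $R$ has at least $k$ atoms, refine the blocks of $\Pi_S$ in $R$ into exactly
$k$ nonempty unions of atoms. These satisfy~\eqref{eq:sep}.

Otherwise, choose representatives $x_j\in E_j^1$. While some atom of $R$ has no
representative, move one into it from an atom that has at least two. The
representatives stay distinct, and $\tau_1(x_j,x_l)\ge\delta_{jl}$ is preserved.
Now assign each point of $R$ to its $\tau_1$-nearest representative, breaking
ties by least index. Let $A_j$ be the set assigned to $x_j$. It contains $x_j$
and lies in the atom of $x_j$, hence in a block of $\Pi_S$.

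Let $x\in A_j$ and $x'\in A_l$ with $j\ne l$. If $\tau_1(x,x')<\tau_1(x,x_j)$,
then the ultrametric inequality gives $x$ and $x'$ the same distance to every
representative, and they would have been assigned together. So
$\tau_1(x,x_j)\le\tau_1(x,x')$, and likewise $\tau_1(x',x_l)\le\tau_1(x,x')$. It
follows that $\tau_1(x,x')\ge\tau_1(x_j,x_l)\ge\delta_{jl}$.
\end{proof}

\begin{lemma}\label{lem:good}
Step 2 finds a certificate for every good set, and every shallow set that has a
certificate is good.
\end{lemma}
\begin{proof}
Let $(\E,\nu)$ be an assembly found in Step 2. Between parts, both $\tau_1$ and
$\tau_2$ lie in $[\nu-\eps,\nu]$. Within a part, both lie in $[0,\eps]$. So
$(\Pi_S,\E)$ is a certificate.

Conversely, by Lemma~\ref{lem:exchange} we may start from a certificate
$(\Pi_S,\E)$. For distinct links $E,F$, put
\[
 \nu(E,F)=\max\{\eps,\tau_1(x,x'),\tau_2(y,y')\},\qquad
 (x,y)\in E^1\times E^2,\quad(x',y')\in F^1\times F^2.
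\]
Each side of a link lies in a region, so the value does not depend on the chosen
points. This defines an ultrametric on the links. The distortion bound gives
$\tau_i\le\nu\le\tau_i+\eps$, so $(\E,\nu)$ is an assembly.
\end{proof}

\begin{lemma}\label{lem:top}
The set $Z$ has an assembly from good sets.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cut} to $(\mu_1,\mu_2,\C)$ with $\theta=\rho+\gamma$.
Between parts, \eqref{eq:tau} gives $\tau_i\le\nu+2\chi\le\tau_i+\eps$. So adding
$2\chi$ to the distances between distinct parts meets the interval constraints.
It remains to show that each part $S$ is good.

Within $S$ we have $\tau_i\le\rho+\gamma+2\chi=\eps+\gamma$, so $S$ is shallow.
Between parts we have $\mu_i\ge\nu-\rho>\gamma$, so $S^i$ is a union of closed
$\gamma$-balls of $\mu_i$. Let $\Pi$ consist of the nonempty intersections of
these balls with regions. They are unions of atoms because $\mu_i\le\tau_i$, and
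they have $d_i$-diameter at most $\gamma+\chi$. So $\Pi$ is a blocking of $S$.

The correspondence $\C$ restricts to one between $S^1$ and $S^2$. Apply
Lemma~\ref{lem:cut} to this restriction with $\theta=\rho$. This gives a
partition $\E$ of $S$ and an ultrametric $\nu'$. Within a member of $\E$ we have
$\mu_i\le\rho\le\gamma$ and $\tau_i\le\eps$, so each side lies in a block of
$\Pi$. Between members, both $\tau_1$ and $\tau_2$ lie in
$[\nu'-\rho,\nu'+2\chi]$, an interval of length $\eps$. Hence $(\Pi,\E)$ is a
certificate, and $S$ is good by Lemma~\ref{lem:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Step 3 succeeds by Lemma~\ref{lem:top}. Each of its parts carries a certificate
by Lemma~\ref{lem:good}. Between parts, $\tau_1$ and $\tau_2$ lie in a common
interval of length $\eps$. So the union of these certificates is a certificate
for $Z$, and Lemma~\ref{lem:adjust} applies.

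Step 1 takes time $O^*(3^n)$ for all sets together, by the recurrence that
removes one block. By Lemma~\ref{lem:dp}, Step 2 takes time
$O^*(\sum_{S\subseteq Z}3^{|S|})=O^*(4^n)$ and Step 3 takes time $O^*(3^n)$.
\end{proof}

\section{Exact Version}\label{sec:exact}

We now allow any number of levels. The two lemmas of this section prove
Theorem~\ref{thm:exact}.

\begin{lemma}
A $(\chi,\rho)$-clustering can be found, if one exists, in time $n^{O(m)}$.
\end{lemma}
\begin{proof}
We first restrict the merge heights. Given a clustering, call $(x_1,\dots,x_t)$ a
\emph{thread} if $(x_i,x_{i+1})\in\C_i$ for all $i<t$. Every point, and every
corresponding pair, lies on a thread. For two threads, let $e_j=0$ if their $j$th
points agree and $e_j=d_j+\chi$ otherwise. Put $w_i=\min_j(e_j+|i-j|\rho)$. Let
$\bar\mu_i$ be the minimum, over paths in the set of threads, of the largest
$w_i$-weight of a step.

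Since $\mu_i\le\mu_j+|i-j|\rho$ and $\mu_j\le e_j$, we have
$\mu_i\le\bar\mu_i\le w_i\le e_i$. Thus $\bar\mu_i$ defines a pseudo-ultrametric
on $P_i$ with error at most $\chi$. Also $|w_i-w_{i+1}|\le\rho$, which implies
$|\bar\mu_i-\bar\mu_{i+1}|\le\rho$. So we may assume that every height has the
form $k\rho$ or $d_j(x,x')+\chi+k\rho$, with an integer $0\le k<t$. There are
$O(n^3)$ such values.

A pseudo-ultrametric is determined by a weighted minimum spanning tree, so each
level has $n^{O(m)}$ candidates. Every correspondence contains one that is the
union of the graphs of two maps, one in each direction. Hence two candidates for
consecutive levels can be tested in time $m^{O(m)}$. Dynamic programming along
the levels completes the algorithm.
\end{proof}

The lower bound rules out one non-edge of a graph at a time, as does Chan's
reduction for Klee's measure problem~\cite{Chan}.

\begin{lemma}
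Under ETH, no $f(m)n^{o(m)}$-time algorithm decides whether a sequence of
ultrametric spaces admits a $(\chi,0)$-clustering.
\end{lemma}
\begin{proof}
Let $G$ be a graph on $[N]$, partitioned into consecutive intervals
$V_1,\dots,V_k$. Under ETH, one cannot decide in time $f(k)N^{o(k)}$ whether $G$
has a clique with one vertex in each $V_j$~\cite{CHKX,book}.

\emph{A planar problem.} We seek a multiset of $k+4$ points in the square
$B=[0,N+1]^2$. A \emph{test} is a list of $k+4$ subsets of $B$, called
\emph{slots}. It is passed if the points can be matched bijectively to slots that
contain them. Write $\langle a,b\rangle=\{(x,y)\in B:y\ge a,\ x\le b\}$, and let
$o=(0,N+1)$ and $o'=(N+1,0)$. The tests are as follows.
\begin{enumerate}
\item The slots $\langle\min V_j,\max V_j\rangle$ for $j\in[k]$, three copies of
$\{o\}$, and $\{o'\}$.
\item For each $j$ and each integer $a\in[\min V_j-1,\max V_j]$: $j$ copies of
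$\{y\le a\}$, $k-j+1$ copies of $\{x\ge a+1\}$, and three copies of $\{o\}$.
\item For each nonadjacent $u\in V_i$ and $v\in V_j$ with $i\ne j$: $k$ copies of
$B$, and the four slots $\langle\min V_i,u-1\rangle$,
$\langle u+1,\max V_i\rangle$, $\langle\min V_j,v-1\rangle$,
$\langle v+1,\max V_j\rangle$.
\end{enumerate}
Given a clique $v_1,\dots,v_k$, take the points $(v_j,v_j)$, three copies of $o$,
and $o'$. They pass the first test. In a test of the second kind, $o'$ takes the
half-plane left over by the points $(v_j,v_j)$. In a test of the third kind, one
of the points $(v_j,v_j)$ fits one of the last four slots, and the copies of $o$
take the other three.

Conversely, suppose all tests are passed. By the first test, the points are three
copies of $o$, the point $o'$, and points
$p_j=(x_j,y_j)\in\langle\min V_j,\max V_j\rangle$. In the tests of the second
kind, the copies of $o$ fit only the slots $\{o\}$. So for every $j$ and every
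$a\in\{0,\dots,N\}$ we have $y_j\le a$ or $x_j\ge a+1$. Hence
$v_j=\lceil y_j\rceil$ satisfies $y_j\le v_j\le x_j$. Therefore
$p_j\in\langle a,b\rangle$ implies $a\le v_j\le b$, and in particular
$v_j\in V_j$. In a test of the third kind, $o'$ fits none of the last four slots,
so some $p_l$ occupies one of them. This gives $(v_i,v_j)\ne(u,v)$. Thus
$v_1,\dots,v_k$ is a clique.

\emph{The levels.} Add a test with all slots equal to $B$. Put $\chi=(N+1)/2$ and
$L=20\chi$. Every slot is the intersection of $B$ with an $\ell^\infty$-ball of
radius $\chi$ whose center $(\alpha,\beta)$ lies in $[-\chi,3\chi]^2$. For the
slot $B$, the ball is $B$ itself. Make one level for each test. A slot
contributes three points with pairwise distances $L+\alpha$, $2L+\beta$,
$2L+\beta$, and points from different slots are at distance $3L$. These levels
are ultrametric, with $m=3(k+4)$ and $n=O(kN^2)$.

A multiset that passes all tests defines an ultrametric by the same recipe, and
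copies of it form a $(\chi,0)$-clustering. Conversely, in any
$(\chi,0)$-clustering, distances between distinct points lie within $4\chi$ of
$L$, $2L$ or $3L$. They are positive, so the correspondences are isometries. The
three ranges are disjoint, so the isometries preserve the triples and their
shortest sides. Each triple has distances of the form $L+x$, $2L+y$, $2L+y$. We
obtain a single multiset of points $(x,y)$, which each level matches to its
balls. The added test places these points in $B$, so they pass every test.
\end{proof}

\section*{Conclusion}

Under ETH, two linear inequalities decide whether a relaxation of two-level
temporal hierarchical clustering can be solved in single-exponential time. Our
lower bound holds for every fixed number of levels from two on, but the matching
algorithms handle only two. We do not know the threshold for three levels. The
hard instances of Section~\ref{sec:lower} also have unbounded dimension and
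encode their constraints in violations of the ultrametric inequality. It would be
interesting to know whether a fixed number of ultrametric levels can require
superexponential time.

\begin{thebibliography}{99}

\bibitem{AFNSW}
P.~K. Agarwal, K.~Fox, A.~Nath, A.~Sidiropoulos, and Y.~Wang.
Computing the Gromov--Hausdorff distance for metric trees.
\emph{ACM Trans. Algorithms}, 14(2), 2018.

\bibitem{ALSZ}
A.~Agrawal, D.~Lokshtanov, S.~Saurabh, and M.~Zehavi.
Split contraction: The untold story. In \emph{STACS}, 2017.

\bibitem{Chan}
T.~M. Chan. A (slightly) faster algorithm for Klee's measure problem.
\emph{Comput. Geom.}, 43(3), 2010.

\bibitem{CHKX}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia.
Strong computational lower bounds via parameterized complexity.
\emph{J. Comput. Syst. Sci.}, 72(8), 2006.

\bibitem{CF}
V.~Chepoi and B.~Fichet. $\ell_\infty$-approximation via subdominants.
\emph{J. Math. Psych.}, 44(4), 2000.

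\bibitem{Cyg}
M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and
A.~Soca{\l}a. Tight lower bounds on graph embedding problems.
\emph{J. ACM}, 64(3), 2017. Numbering follows arXiv:1602.05016.

\bibitem{book}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DRS}
T.~K. Dey, A.~Rossi, and A.~Sidiropoulos. Temporal hierarchical clustering.
arXiv:1707.09904, 2017.

\bibitem{FKW}
M.~Farach, S.~Kannan, and T.~Warnow.
A robust model for finding optimal evolutionary trees. In \emph{STOC}, 1993.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{Law}
E.~L. Lawler. A note on the complexity of the chromatic number problem.
\emph{Inf. Process. Lett.}, 5(3), 1976.

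\bibitem{MSW}
F.~M\'emoli, Z.~Smith, and Z.~Wan.
The Gromov--Hausdorff distance between ultrametric spaces: its structure and
computation. arXiv:2110.03136, 2021.

\bibitem{Sch}
F.~Schmiedl. Computational aspects of the Gromov--Hausdorff distance and its
application in non-rigid shape matching. \emph{Discrete Comput. Geom.}, 57(4),
2017.

\bibitem{Scho}
I.~J. Schoenberg. Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.}, 44(3), 1938.

\end{thebibliography}

\end{document}
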